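\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\mm}{\mathsf m}
\newcommand{\HH}{\mathsf H}
\newcommand{\JJ}{\mathsf J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Var}{Var}
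\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

\title[A Blessing of Dimensionality for the EnSMF]{A Blessing of Dimensionality for the\\ Ensemble Stochastic Map Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{nonlinear filtering, transport ensemble filters, triangular maps, Bayesian consistency, time-uniform estimates, random projections}

\begin{document}

\begin{abstract}
The ensemble stochastic map filter (EnSMF) regresses each state coordinate on the preceding ones and on a simulated observation, and then reuses the residuals. Jorgensen, Baptista, Hoffmann and Marzouk proved that it converges to a mean-field law on finite horizons. They left open both the relation of this law to the Bayesian filter and the long-time behavior. Since the update only shifts conditional means, it is in general biased however rich its features are. We show that high dimension can remove this bias. For bounded nonlinear dynamics with Gaussian noise, we bound the distance from the interacting ensemble to the \emph{true} filter, uniformly in time, by a regression error, a sampling error and a structural error. The last is at most of order $n^{-1/2}$ when the influence of the model is spread over $n$ coordinates, and our bound on it is sharp. As a result, the EnSMF is consistent for random fields under mesh refinement, with an ensemble nearly linear in $n$. In fixed dimension it becomes consistent once the state is padded with noise. We also treat Lipschitz models in which every coordinate may be strongly nonlinear. There, exact regressions in a random orthonormal basis give relative entropy error $o(n)$, while the original basis and the ensemble Kalman filter can give an error of order $n$.
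\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Problem Statement}
Consider the hidden Markov model on $\R^n\times\R^m$ given by
\begin{equation}\label{eq:model}
X^j=\Psi(X^{j-1})+\xi^j,\qquad Y^j=h(X^j)+\eta^j,\qquad j\ge1,
\end{equation}
where $X^0\sim\mu^0$ and the standard Gaussian vectors $\xi^j,\eta^j$ are independent. The filtering distribution $\mu^j=\Law(X^j\mid Y^{1:j})$ satisfies
\[
\mu^j=B_{Y^j}QP\mu^{j-1}.
\]
Here, for $X\sim\lambda$, we write $P\lambda$ for the law of $\Psi(X)+\xi$ and $Q\lambda$ for the law of $(X,h(X)+\eta)$, and $B_y$ conditions on the second component being $y$. Let $\cF$ be the set of all \emph{forecast laws} $QP\lambda$. These have positive densities, which we use to define their conditional laws everywhere.

The ensemble stochastic map filter (EnSMF) of \cite{SBM}, in the form analyzed in \cite{JBHM}, replaces $B_y$ by a transport. Call a Borel map $S:\R^n\times\R^m\to\R^n$ a \emph{shear} if
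\[
S_k(x,y)=x_k-s_k(x_{<k},y),\qquad k=1,\dots,n,
\]
where $x_{<k}=(x_1,\dots,x_{k-1})$. Each $S(\cdot,y)$ is a volume-preserving bijection. The associated analysis map and approximate conditioning operator are
\[
T^S_{y^\star}=S(\cdot,y^\star)^{-1}\circ S,\qquad \tilde B^S_{y^\star}\nu=(T^S_{y^\star})_\sharp\nu .
\]
The EnSMF takes $s_k=\theta_k\cdot f_k$ for fixed features $f_k:\R^{k-1}\times\R^m\to\R^p$, and we then write $T^\theta$ and $\tilde B^\theta$. Thus $x^\star=T^\theta_{y^\star}(x,y)$ is computed from
\begin{equation}\label{eq:sweep}
x^\star_k=x_k+\theta_k\cdot\bigl(f_k(x^\star_{<k},y^\star)-f_k(x_{<k},y)\bigr).
\end{equation}
The coefficients are fitted to a joint law $\nu$ by regularized least squares:
\begin{equation}\label{eq:theta}
\theta_k(\nu)=[\Cov_\nu(f_k)]_\upsilon^{-1}\Cov_\nu(f_k,X_k),
\end{equation}
where $[\,\cdot\,]_\upsilon$ raises all eigenvalues below $\upsilon>0$ to $\upsilon$.

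The algorithm starts from $N$ independent draws $x^{a,0}_\ell\sim\mu^0$. Using fresh independent noise, it iterates
\begin{equation}\label{eq:alg}
x^{f,j}_\ell=\Psi(x^{a,j-1}_\ell)+\xi^j_\ell,\qquad
y^{f,j}_\ell=h(x^{f,j}_\ell)+\eta^j_\ell,\qquad
x^{a,j}_\ell=T^{\hat\theta^j}_{Y^j}(x^{f,j}_\ell,y^{f,j}_\ell).
\end{equation}
Here $\hat\theta^j=\theta(\hat\nu^j)$, and $\hat\nu^j$ is the empirical law of the pairs $(x^{f,j}_\ell,y^{f,j}_\ell)$. The output is the empirical law $\hat\mu^j$ of the $x^{a,j}_\ell$. No likelihood is evaluated and no particle is resampled.

The main theorem of \cite{JBHM} shows that, on finite horizons, $\hat\mu^j$ converges as $N\to\infty$ to the mean-field law
\[
\tilde\mu^0=\mu^0,\qquad \tilde\nu^j=QP\tilde\mu^{j-1},\qquad
\tilde\mu^j=\tilde B^{\theta(\tilde\nu^j)}_{Y^j}\tilde\nu^j .
\]
We also consider the \emph{ideal} EnSMF. This is the same recursion with $s_k$ equal to the exact regression function
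\[
\mm^\nu_k(x_{<k},y)=\E_\nu[X_k\mid X_{<k}=x_{<k},\,Y=y]
\]
of the current forecast $\nu$.

Even the ideal filter cannot change the width or shape of a one-dimensional conditional law. It is therefore unclear whether more features and more particles bring the EnSMF close to $\mu^j$. The relation to the true filter and the extension to infinite horizons are both raised in \cite{JBHM}. We address them through two questions.
\begin{enumerate}
\item How large is the bias that no choice of features can remove?
\item When does the interacting ensemble \eqref{eq:alg} approximate $\mu^j$ for all time, and with how many particles?
\end{enumerate}

\begin{remark}
Nondegenerate Gaussian noise can be brought to the form \eqref{eq:model} by Cholesky whitening. A lower triangular change of variables preserves the class of shears. A rotation does not, and this will matter.
\end{remark}

\subsection{Related Work}
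The update $T^S$ is exact when $S(X,Y)$ is independent of $Y$ \cite{SBM}. Shears with $s_k$ depending only on $y$ give the ensemble Kalman filter (EnKF) and the conditional mean filter \cite{HKMT}. The laws for which the EnKF update is exact are described in \cite{JM}. The error of the EnKF relative to the true filter has been bounded on finite horizons for nearly Gaussian or nearly linear problems \cite{CHSV,CMSV}. Recent long-time comparisons with the exact filter concern linear models \cite{CSW,DNR,HPS}.

For nonlinear transports, the closest result besides \cite{JBHM} is \cite{AHJMT}. It bounds the error of an idealized optimal transport filter, which avoids particle interaction by drawing independent samples at each step. The approximation error of the map class remains as a term in that bound. Time-uniform consistency is classical for particle filters under mixing assumptions \cite{DG}, but those algorithms use likelihoods and resampling.

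In fixed dimension, volume-preserving normalizing flows are not universal in relative entropy \cite{DWSK}. Gaussian padding was used in \cite{LPSR} to approximate log-concave laws by affine coupling flows. In continuous time, subtracting a conditional drift from a process of finite relative entropy leaves a Brownian motion \cite{Kailath,Follmer}. This innovations principle underlies stochastic localization and diffusion sampling \cite{Eldan,Montanari}, and Proposition~\ref{prop:influence} is a quantitative discrete form of it.

Our result on random bases is closest to the work of Reeves and Pfister \cite{RP}. They relate entropy increments to mean-square errors for noisy random measurements of a signal with i.i.d.\ entries. We borrow their use of second differences of entropy and of concentration of the information density. Our signals have dependent entries, and we obtain Gaussianity from rotation invariance.

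\subsection{Main Results}
The irreducible bias is governed by the influence of single coordinates on the model,
\begin{equation}\label{eq:kappa}
\kappa=\sup_x\sum_{k=1}^n\Psi_k(x)^4+\sup_x\sum_{k=1}^n\Bigl(|\partial_kh(x)|^4+|\partial_k^2h(x)|^2\Bigr).
\end{equation}
A vector of fixed length spread evenly over $n$ coordinates has fourth powers summing to order $1/n$. Hence $\kappa$ can be of order $1/n$ in models that are far from linear and have multimodal filters. The quality of the features is measured by
\begin{equation}\label{eq:A}
\cA=\sup_{\nu\in\cF}\ \sum_{k=1}^n\ \inf_{\theta_k\in\R^p}\Bigl\{\Var_\nu(\mm^\nu_k-\theta_k\cdot f_k)+\upsilon|\theta_k|^2\Bigr\}.
\end{equation}

For bounded $\Psi$ and bounded Lipschitz $\varphi$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:informal}
\sup_{j\ge1}\E\bigl|\hat\mu^j(\varphi)-\mu^j(\varphi)\bigr|\lesssim\sqrt\kappa+\sqrt{\cA}+\sqrt{\frac{np\log^3N}{N}} .
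\end{equation}
The constant has no explicit dependence on $n$, and neither $\Psi$ nor the analysis map needs to be a contraction. On finite horizons all constants are polynomial, including their dependence on the horizon. Theorem~\ref{thm:lower} shows that $\sqrt\kappa$ cannot be improved by any shear. In the same examples the EnKF has an error of order one.

Section~\ref{sec:app} constructs features that make $\cA$ small. For a random field on $n$ grid points, the EnSMF then has error $O(n^{-1/2}+\varepsilon)$ at all times, with $p$ independent of $n$ and $N=C_\varepsilon n\log^3n$. For a model of fixed dimension, padding the state with noise makes the time-uniform error decay as a power of $N$.

If every coordinate is strongly nonlinear, then $\kappa$ is of order $n$ and \eqref{eq:informal} says nothing. Theorem~\ref{thm:haar} shows that the ideal EnSMF, run in random orthonormal bases, nevertheless satisfies
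\begin{equation}\label{eq:informal2}
\frac1n\,\E\,\KL(\mu^j\,\|\,\tilde\mu^j)\longrightarrow0\qquad(n\to\infty)
\end{equation}
for each $j$, uniformly over Lipschitz models with $|\Psi|=O(\sqrt n)$. No locality, weak coupling or log-concavity is assumed.

\begin{remark}[Scope]
Gaussian noise and bounded $\Psi$ are stronger assumptions than those of \cite{JBHM}, as are the smoothness of $h$ and the boundedness of the features used for \eqref{eq:informal}. Our results reduce filtering to least-squares regression, but that regression may need very many features. The limit \eqref{eq:informal2} concerns exact regressions, comes without a rate, and does not imply closeness in total variation.
\end{remark}

\subsection{Notation and Basic Definitions}
We write $|\cdot|$ for the Euclidean norm, also of $\theta=(\theta_k)\in\R^{np}$, and $\|\cdot\|$ for the operator norm. The standard Gaussian law is $\gamma$, and $\lambda(\varphi)=\int\varphi\dd\lambda$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. Expectations include the observations and the randomness of the algorithm.

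The Hellinger distance is defined by $\dH(\lambda,\lambda')^2=\int(\sqrt{\mathrm d\lambda}-\sqrt{\mathrm d\lambda'})^2$. It dominates total variation, and $\dH^2\le\min(2,\KL)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:hell}
|\lambda(V)-\lambda'(V)|^2\le2\,\dH(\lambda,\lambda')^2\bigl(\lambda(V^2)+\lambda'(V^2)\bigr).
\end{equation}
Mutual information, differential entropy and Fisher information are denoted by $I$, $\HH$ and $\JJ$. We use the Gaussian Poincar\'e and logarithmic Sobolev inequalities. We also use the bounds
\begin{equation}\label{eq:stam}
1/\JJ(q)\le e^{2\HH(q)}/(2\pi e)\le\Var(q)
\end{equation}
for densities $q$ on $\R$; see \cite{BGL}.

\section{Bias of the Analysis Step and Proof Strategy}

\subsection{Deriving the Bias}
For $\nu\in\cF$ and a shear $S$, let $I_\nu(S)$ be the mutual information between $S(X,Y)$ and $Y$ under $\nu$. Define the \emph{structural error}
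\[
\cD(\nu)=\sum_{k=1}^n\E_\nu\,\KL\bigl(\Law_\nu(X_k\mid X_{<k},Y)\,\big\|\,\cN(\mm^\nu_k,1)\bigr).
\]
The next lemma is the entropic form of the independence criterion of \cite{SBM}, and we claim no novelty for it.

\begin{lemma}\label{lem:bias}
If the functions $s_k$ are square integrable, then
\[
\int\KL(B_y\nu\,\|\,\tilde B^S_y\nu)\dd\nu_Y(y)=I_\nu(S)\le\cD(\nu)+\frac12\sum_{k=1}^n\Var_\nu(\mm^\nu_k-s_k).
\]
\end{lemma}

\begin{proof}
The bijection $S(\cdot,y)$ sends $B_y\nu$ to the conditional law of $S(X,Y)$ given $Y=y$, and it sends $\tilde B^S_y\nu$ to the unconditional law. This proves the equality.

Replacing the unconditional law by $\gamma$ can only increase the average divergence. The $k$th conditional law of $S(\cdot,y)^{-1}_\sharp\gamma$ is $\cN(s_k,1)$, so the chain rule gives $I_\nu(S)\le\cD(\nu)+\frac12\sum_k\E_\nu(\mm_k^\nu-s_k)^2$. Finally, adding constants to the $s_k$ does not change $I_\nu(S)$.
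\end{proof}

\subsection{Idea of the Proof}
Suppose that a coordinate carries a signal of size $\epsilon$ in unit Gaussian noise. Its conditional mean then varies by order $\epsilon$, but the shape of its conditional law varies only by order $\epsilon^2$. In relative entropy these effects have sizes $\epsilon^2$ and $\epsilon^4$, and regression captures the first. With $n$ coordinates and $\epsilon=n^{-1/2}$, it captures information of order one and misses information of order $1/n$.

For the finite ensemble we avoid synchronous coupling with the mean-field law, whose bounds grow with time. Instead we apply the coefficients that the algorithm actually computed to an infinite population:
\begin{equation}\label{eq:shadow}
\bar\mu^0=\mu^0,\qquad\bar\nu^j=QP\bar\mu^{j-1},\qquad\bar\mu^j=\tilde B^{\hat\theta^j}_{Y^j}\bar\nu^j .
\end{equation}
We call these the \emph{shadow laws}. For prescribed coefficients the particles are independent and forget their past. A covering argument over the recent coefficients therefore shows that the ensemble follows its shadow. It follows that $\hat\theta^j$ nearly solves the regression problem for $\bar\nu^j$. By Lemma~\ref{lem:bias}, each step of \eqref{eq:shadow} is then nearly a Bayes step, and it remains to add up the errors.

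\section{Proving Convergence to the Filtering Distribution}

\subsection{Convergence Statements}

\begin{assumption}\label{ass}
There are $R,L\ge1$ such that the following hold.
\begin{enumerate}
\item \emph{Model:} $|\Psi|\le R$, the maps $\Psi$ and $h$ are $L$-Lipschitz, and $h$ is $C^2$ with bounded second derivatives.
\item \emph{Features:} each $f_k$ is $L$-Lipschitz with $|f_k|\le1$, and $0<\upsilon\le1$.
\end{enumerate}
\end{assumption}

The initial law is arbitrary. Put $\tau=e^{3R^2}$ and $K=R+L+m+1/\upsilon$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $j\ge1$,
\begin{equation}\label{eq:mf}
\E\,\dH(\tilde\mu^j,\mu^j)\le C\min(j,\tau)\bigl(\sqrt\kappa+\sqrt{\cA}\bigr).
\end{equation}
For the ideal EnSMF this holds without the term $\sqrt\cA$. Moreover, for every $N\ge2$ and every $1$-Lipschitz $\varphi$ with $|\varphi|\le1$,
\begin{equation}\label{eq:finite}
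\E\bigl|\hat\mu^j(\varphi)-\mu^j(\varphi)\bigr|\le C\min(j,\tau)\left(\sqrt\kappa+\sqrt{\cA}+K^6\min(j,\tau\log N)\sqrt{\frac{np\log N}{N}}\right).
\end{equation}
The constant $C$ is absolute.
\end{theorem}

For the converse, fix a unit vector $a\in\R^d$, let $n=2d$ and $m=1$, and write $x=(x',x'')\in\R^d\times\R^d$. Consider the model
\begin{equation}\label{eq:example}
\mu^0=\tfrac12\bigl(\delta_{(a,a)}+\delta_{-(a,a)}\bigr),\qquad
\Psi(x)=\operatorname{clip}(a\cdot x')\,(a,a),\qquad h(x)=a\cdot x'',
\end{equation}
where $\operatorname{clip}$ projects onto $[-1,1]$. Here $R=L=\sqrt2$ and $\kappa=3\sum_ka_k^4$.

\begin{theorem}\label{thm:lower}
In the model \eqref{eq:example}, every shear $S$ satisfies
\[
\E\,\dH\bigl(\tilde B^S_{Y^1}QP\mu^0,\ \mu^1\bigr)\ge c\sqrt\kappa .
\]
If the $s_k$ depend only on $y$, as in the mean-field EnKF and conditional mean filter, the left side is at least $c$.
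\end{theorem}

For fixed $d$, the models \eqref{eq:example} are rotations of one another. The ideal EnSMF thus has an error of order one when $a$ is a coordinate vector. On the same problem it has an error of exact order $n^{-1/2}$ when the entries of $a$ are equal.

\subsection{Controlling the Structural Error}
Every forecast law is the law of $(X,Y)$ with
\begin{equation}\label{eq:AXY}
X=A+\xi,\qquad Y=h(X)+\eta,
\end{equation}
where $A,\xi,\eta$ are independent and $A$ takes values in the range of $\Psi$. Like a second-order Poincar\'e inequality \cite{Chatterjee}, the following estimate controls non-Gaussianity through second derivatives.

\begin{proposition}\label{prop:influence}
Let $\nu$ be the law in \eqref{eq:AXY} for any bounded $A$, with $h$ as in Assumption~\ref{ass}. Put $V_k=A_k+\partial_kh(X)\cdot(Y-h(X))$. Then $\mm^\nu_k=\E[V_k\mid X_{<k},Y]$ and
\[
\cD(\nu)\le C\sum_{k=1}^n\E\Bigl(A_k^4+|\partial_kh(X)|^4+|\partial^2_kh(X)|^2\Bigr).
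\]
In particular, $\cD\le C\kappa$ on $\cF$, and $\cA\le R^2+mL^2$.
\end{proposition}

\begin{proof}
With respect to $\Law(A)\otimes\gamma\otimes\mathrm dy$, the density of $(A,X,Y)$ is proportional to
\[
F(a,x,y)=\exp\bigl(a\cdot x-\tfrac12|a|^2-\tfrac12|y-h(x)|^2\bigr).
\]
Differentiation in $x_k$ gives $\partial_kF/F=V_k$ and
\[
\partial_k^2F/F=W_k\coloneqq V_k^2+\partial_k^2h(X)\cdot\eta-|\partial_kh(X)|^2 .
\]
Fix $(x_{<k},y)$, and let $g$ be the conditional density of $X_k$ with respect to $\gamma$. It is obtained by integrating $F$ over $a$ and $x_{>k}$. Hence $g$ is positive and $C^2$, and $g,g',g''$ grow at most exponentially. Moreover,
\[
(g'/g)(X_k)=\E[V_k\mid X_{\le k},Y],\qquad(g''/g)(X_k)=\E[W_k\mid X_{\le k},Y].
\]
Gaussian integration by parts gives $\mm_k^\nu=\int tg(t)\dd\gamma(t)=\int g'\dd\gamma$, which is the first claim.

Set $\psi=\sqrt g$ and $G(s,t)=\psi'(s)\psi(t)-\psi(s)\psi'(t)$. The logarithmic Sobolev inequality for $\cN(\mm_k^\nu,1)$ yields
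\[
\KL\bigl(g\gamma\,\|\,\cN(\mm^\nu_k,1)\bigr)\le\frac12\int\Bigl(\frac{g'}g-\mm^\nu_k\Bigr)^2g\dd\gamma
=2\gamma(\psi'^2)-2\gamma(\psi\psi')^2=\iint G^2\dd\gamma\dd\gamma .
\]
Since $G$ is antisymmetric, it has mean zero. The Gaussian Poincar\'e inequality bounds the last integral by
\[
2\iint(\partial_sG)^2\dd\gamma\dd\gamma\le4\gamma(\psi''^2)+4\gamma(\psi'^2)^2
\le\int\Bigl[2\Bigl(\frac{g''}g\Bigr)^2+\Bigl(\frac{g'}g\Bigr)^4\Bigr]g\dd\gamma .
\]
In the last step we used $\psi''/\psi=g''/(2g)-(g'/g)^2/4$ and Jensen's inequality.

Averaging over $(X_{<k},Y)$ and applying Jensen's inequality again gives $\cD(\nu)\le\sum_k\E(2W_k^2+V_k^4)$. The stated bound follows because $\eta$ is standard Gaussian and independent of $(A,X)$. Finally, take $\theta=0$ in \eqref{eq:A} and use $\sum_k\E(\mm_k^\nu)^2\le\sum_k\E V_k^2\le R^2+mL^2$.
\end{proof}

\subsection{Accumulation of Errors in Time}
Any two laws $P\delta_x$ and $P\delta_{x'}$ are unit Gaussians whose means are at most $2R$ apart. Their total variation distance is therefore at most $\varrho=\gamma([-R,R])$, where $\varrho\ge1/2$ and $(1-\varrho)^{-1}\le CRe^{R^2/2}$. A Markov kernel with this property contracts both total variation and relative entropy by the factor $\varrho$ \cite{DLM}. Together with joint convexity, this gives, for all $\lambda,\lambda'$,
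\begin{equation}\label{eq:mix}
\KL(P\lambda\|P\lambda')\le\min\bigl(\varrho\,\KL(\lambda\|\lambda'),\,2R^2\bigr),\qquad1+\chi^2(P\lambda\|P\lambda')\le e^{4R^2}.
\end{equation}
The use of entropy contraction for approximate filters goes back to \cite{BK,COC}.

\begin{proposition}\label{prop:time}
Let $\omega$ be independent of the model \eqref{eq:model}, and let $S^i$ be a shear depending measurably on $(\omega,Y^{1:i-1})$. Define $\bar\nu^i$ and $\bar\mu^i$ by \eqref{eq:shadow} with these shears, and put $I_i=I_{\bar\nu^i}(S^i)$. If $\P(I_i>\varepsilon^2)\le\varepsilon$ for all $i\le j$, then
\[
\E\,\dH(\bar\mu^j,\mu^j)\le C\min(j,\tau)\,\varepsilon .
\]
\end{proposition}

\begin{proof}
\emph{The bound $Cj\varepsilon$.} Fix $\omega$. Define $\check\nu^i$ and $\check\mu^i$ by the same recursion, except that exact conditioning is used whenever $I_{\check\nu^i}(S^i)>\varepsilon^2$. For $0\le i\le j$, let $\Gamma_i$ be the law of $(Y^{1:j},X^j)$ generated as follows. Draw $Y^t\sim\check\nu^t_Y$ successively for $t\le i$, draw $X^i\sim\check\mu^i$, and continue with the model \eqref{eq:model}.

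The law $\Gamma_0$ is the true one. The constructions of $\Gamma_{i-1}$ and $\Gamma_i$ differ only in whether $X^i$ is drawn from $B_{Y^i}\check\nu^i$ or from $\check\mu^i$. Lemma~\ref{lem:bias} and data processing give $\dH(\Gamma_{i-1},\Gamma_i)\le\varepsilon$, so $\dH(\Gamma_0,\Gamma_j)\le j\varepsilon$.

Under $\Gamma_j$, the conditional law of $X^j$ given the observations is $\check\mu^j$. Replacing the observation marginal of $\Gamma_j$ by that of $\Gamma_0$ moves $\Gamma_j$ by at most another $j\varepsilon$. Hence $\E\,\dH(\check\mu^j,\mu^j)^2\le(2j\varepsilon)^2$. The bound follows, since $\P(\check\mu^j\ne\bar\mu^j)\le j\varepsilon$.

\emph{The bound $C\tau\varepsilon$.} Let $\Phi_{i,j}$ be the exact filtering recursion from time $i$ to time $j$. By the triangle inequality,
\[
\dH(\mu^j,\bar\mu^j)\le\sum_{i=1}^jZ_i,\qquad Z_i=\dH\bigl(\Phi_{i,j}B_{Y^i}\bar\nu^i,\ \Phi_{i,j}\bar\mu^i\bigr).
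\]
Fix $(\omega,Y^{1:i-1})$, and let $\E'$ denote expectation when $Y^{i:j}$ is generated from $X^{i-1}\sim\bar\mu^{i-1}$. Under this law the first argument of $Z_i$ is the exact filter. By the chain rule, conditioning does not increase its expected relative entropy with respect to the second argument. That expectation equals $I_i$ at time $i$. Using \eqref{eq:mix} and $Z_j^2\le2$, we obtain
\[
\E'Z_i^2\le4R^2\varrho^{j-i}\min(I_i,1).
\]

The true conditional law of $Y^{i:j}$ is generated in the same way from $X^{i-1}\sim\mu^{i-1}$. The $\chi^2$ bound in \eqref{eq:mix}, data processing and Cauchy--Schwarz therefore give
\[
\E Z_i\le2Re^{2R^2}\varrho^{(j-i)/2}\,\E\min(\sqrt{I_i},1)\le4Re^{2R^2}\varrho^{(j-i)/2}\varepsilon .
\]
The sum over $i$ is at most $8Re^{2R^2}\varepsilon/(1-\varrho)\le C\tau\varepsilon$.
\end{proof}

\subsection{Time-Uniform Bounds for the Interacting Particle System}
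The moments that enter \eqref{eq:theta} are compared through
\[
\Delta(\hat\nu,\nu)=\max_k\|\Cov_{\hat\nu}(f_k)-\Cov_\nu(f_k)\|+\Bigl(\sum_k|\Cov_{\hat\nu}(f_k,X_k)-\Cov_\nu(f_k,X_k)|^2\Bigr)^{1/2}.
\]
Let $\Theta=\{\theta\in\R^{np}:|\theta|\le6K^2\}$. We need three estimates whose constants do not depend on $n$. They are proved in Appendix~\ref{app:three}.

\begin{lemma}\label{lem:three}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(i)] If $\nu\in\cF$ and $\Delta=\Delta(\hat\nu,\nu)\le\upsilon$, then $\hat\theta=\theta(\hat\nu)$ lies in $\Theta$, and
\[
\sum_k\Var_\nu(\mm_k^\nu-\hat\theta_k\cdot f_k)\le25\cA+6\Delta^2/\upsilon .
\]
\item[(ii)] For every $y^\star$, the map $(\theta,x,y)\mapsto T^\theta_{y^\star}(x,y)$ is $e^{CK^6}$-Lipschitz on $\Theta\times\R^{n+m}$.
\item[(iii)] If $A$ in \eqref{eq:AXY} is deterministic and $v\in\R^{np}$ has $|v|\le1$, then the random variable $\sum_k(v_k\cdot f_k(X_{<k},Y))\xi_k$ has sub-Gaussian norm at most $CK$.
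\end{enumerate}
\end{lemma}

The next proposition is a time-uniform propagation of chaos estimate relative to the shadow laws. It does not require $\kappa$ or $\cA$ to be small.

\begin{proposition}\label{prop:shadow}
Fix an observation path, a time $j$, and $\varphi$ as in Theorem~\ref{thm:main}. For a sufficiently large absolute constant $C_0$, set
\[
w=\min\Bigl(j,\Bigl\lceil1+\frac{\log N}{1-\varrho}\Bigr\rceil\Bigr),\qquad\delta_j=C_0K^5w\sqrt{\frac{np\log N}N}.
\]
If $N\ge2$ and $\delta_j\le\upsilon$, then with probability at least $1-\delta_j$,
\[
\Delta(\hat\nu^j,\bar\nu^j)\le\delta_j\qquad\text{and}\qquad|\hat\mu^j(\varphi)-\bar\mu^j(\varphi)|\le\delta_j .
\]
\end{proposition}

\begin{proof}
Put $s=j-w$. If $s\ge1$, condition on the algorithm up to time $s$ and let $\lambda=\hat\mu^s$. If $s=0$, do not condition, and let $\lambda=\mu^0$. Note that $\delta_j\le1$ implies $n\le N$.

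\emph{Prescribed coefficients.} For a deterministic $\vartheta=(\theta^{s+1},\dots,\theta^j)\in\Theta^w$, run \eqref{eq:alg} from time $s$ with the original noise but with the coefficients $\vartheta$. The resulting particles are independent. Their averaged forecast and analysis laws, $\nu^i_\vartheta\in\cF$ and $\mu^i_\vartheta$, are obtained by propagating $\lambda$ with the same coefficients. By Lemma~\ref{lem:three}(ii), every particle is a $\Lambda$-Lipschitz function of $\vartheta$, with $\Lambda=e^{CK^6w}$.

\emph{Uniform concentration.} Consider the functions of $(x,y)$
\begin{equation}\label{eq:tests}
v\cdot f_k,\qquad(v\cdot f_k)^2,\qquad v\cdot x,\qquad\sum_k(v_k\cdot f_k)x_k,
\end{equation}
where $v$ ranges over the unit ball of the appropriate dimension. Suppose that all their means under $\hat\nu$ and $\nu\in\cF$ differ by at most $t$. Since $|f_k|\le1$ and $|\E_\nu X|\le R$, it follows that $\Delta(\hat\nu,\nu)\le(5+R)t\le2Kt$.

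Evaluate one of these functions at the $\ell$th forecast particle at a time $i\in(s,j]$. Conditionally on the preceding analysis particle, the result has sub-Gaussian norm at most $CK$, by $|\Psi|\le R$ and Lemma~\ref{lem:three}(iii). It is also Lipschitz in $(\vartheta,v)$, with constant $CK^2\Lambda(1+|\xi^i_\ell|)$. The same bounds hold for $\varphi$ evaluated at an analysis particle at time $j$.

Take a net in $(\vartheta,v)$ of mesh $(K^2\Lambda N^3)^{-1}$. Including the choices of $i$, $k$ and the type of function, the logarithm of its cardinality is at most $CK^6w^2np\log N$. By Markov's inequality, $N^{-1}\sum_\ell|\xi^i_\ell|\le N^2$ for all $i\in(s,j]$, except with probability $w/N$. On this event, passing to the net changes empirical and population means by at most $C/N$.

Now apply Hoeffding's inequality for independent sub-Gaussian variables \cite[Section~2.6]{Vershynin} and a union bound. With probability at least $1-(w+1)/N\ge1-\delta_j$, all the empirical means are within
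\[
t=CK^4w\sqrt{np\log N/N}
\]
of their expectations, simultaneously for all $i$, $\vartheta$ and $v$. We work on this event and take $C_0$ so large that $4Kt\le\delta_j$.

\emph{The computed coefficients.} Suppose that $\hat\theta^{s+1},\dots,\hat\theta^{i-1}\in\Theta$, and complete this list by zeros to some $\vartheta\in\Theta^w$. The actual forecast ensemble at time $i$ is the one generated by $\vartheta$. Hence $\Delta(\hat\nu^i,\nu^i_\vartheta)\le2Kt\le\upsilon$, and Lemma~\ref{lem:three}(i) gives $\hat\theta^i\in\Theta$. By induction, the uniform estimate applies to $\vartheta=(\hat\theta^{s+1},\dots,\hat\theta^j)$.

\emph{Forgetting.} For this $\vartheta$, the laws $\nu^j_\vartheta$ and $\mu^j_\vartheta$ are the shadow laws if $s=0$. Otherwise, $\mu^{j-1}_\vartheta$ and $\bar\mu^{j-1}$ arise from $\lambda$ and $\bar\mu^s$ through the same $w-1$ Markov kernels, each of which begins with $P$. Their total variation distance is thus at most $\varrho^{w-1}\le1/N$.

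The test functions at time $j$ have conditional means bounded by $CK$ given the analysis state at time $j-1$. Passing to the shadow laws therefore changes their means by at most $CK/N$. This is at most $t$ after enlarging the constant in $t$, and both claims follow.
\end{proof}

\subsection{Proof of the Main Convergence Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:bias}, Proposition~\ref{prop:influence}, and Lemma~\ref{lem:three}(i) with $\hat\nu=\nu$. They show that every mean-field step has $I_i\le C(\kappa+\cA)$. Every ideal step has $I_i\le C\kappa$. Proposition~\ref{prop:time} now gives \eqref{eq:mf} and its ideal version.

For \eqref{eq:finite}, note that $K\delta_j$ is at most a constant times the last term in parentheses. We may therefore assume $K\delta_j\le1$, since the claim is otherwise trivial. Then $\delta_i\le\delta_j\le\upsilon$ for all $i\le j$.

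Let $\omega$ collect the initial particles and the noise of the algorithm. Each $\hat\theta^i$ is a function of $(\omega,Y^{1:i-1})$. Integrate Proposition~\ref{prop:shadow} over the observations and use the same three results as above. With probability at least $1-\delta_j$,
\[
I_i\le C\bigl(\kappa+\cA+\delta_j^2/\upsilon\bigr).
\]
Thus Proposition~\ref{prop:time} applies to the shadow laws with $\varepsilon=C(\sqrt\kappa+\sqrt\cA+K\delta_j)$. To conclude, use $|\bar\mu^j(\varphi)-\mu^j(\varphi)|\le2\dH(\bar\mu^j,\mu^j)$ and $\E|\hat\mu^j(\varphi)-\bar\mu^j(\varphi)|\le3\delta_j$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $X^1=\sigma(a,a)+\xi^1$ for a uniform sign $\sigma$, and $Y^1-\sigma\sim\cN(0,2)$. The posterior law of the first $d$ coordinates is $\lambda_{Y^1/2}$, where
\[
\lambda_t=\frac{e^t\,\cN(a,I_d)+e^{-t}\,\cN(-a,I_d)}{2\cosh t}.
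\]
Let $\tilde\lambda_y$ be the corresponding marginal of $\tilde B^S_yQP\mu^0$. It suffices to bound $\E\,\dH(\lambda_{Y^1/2},\tilde\lambda_{Y^1})$ from below.

Define $\dist(\lambda)=\inf_G\dH(G_\sharp\lambda,\gamma)$, where $G$ ranges over the shears of $\R^d$ with no argument $y$. These maps form a group, so $\dist$ is invariant under them. It is also $1$-Lipschitz for $\dH$. By triangularity the laws $\tilde\lambda_y$ are shears of one another, so $\dist(\tilde\lambda_y)$ does not depend on $y$. We claim that
\begin{equation}\label{eq:two}
\dist(\lambda_t)\le Ce^{-t}\sqrt\kappa\quad(t\ge0),\qquad\dist(\lambda_t)\ge c\sqrt\kappa\quad(|t|\le1).
\end{equation}
The law of $Y^1$ has full support and does not depend on $a$. Hence \eqref{eq:two} implies that $\dist(\lambda_{Y^1/2})$ is at $L^1$ distance at least $c\sqrt\kappa$ from every constant, which gives the first assertion.

For the first bound in \eqref{eq:two}, translate $\lambda_t$ by $-a$. The result is the law of $A+\xi$, where $A=-2a$ with probability at most $e^{-2t}$ and $A=0$ otherwise. Subtracting the regression functions shows that $\dist^2\le\cD$. Now apply Proposition~\ref{prop:influence} with $h=0$.

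For the second bound, fix $G$ and put $\lambda'=G^{-1}_\sharp\gamma$. The $k$th conditional density $q_k'$ of $\lambda'$ is a unit Gaussian. The $k$th conditional density $q_k$ of $\lambda_t$ is a mixture of $\cN(\pm a_k,1)$ with weights proportional to $e^{\pm t_k}$, where $t_k=t+\sum_{i<k}a_ix_i$. At frequency one, their characteristic functions have moduli
\begin{equation}\label{eq:char}
e^{-1/2}\qquad\text{and}\qquad e^{-1/2}\bigl(1-\sin^2a_k/\cosh^2t_k\bigr)^{1/2}.
\end{equation}
On the event $E=\{\max_k|t_k|\le4\}$, it follows that $\alpha_k\coloneqq\int\sqrt{q_kq_k'}\le1-ca_k^4$. Kolmogorov's maximal inequality gives $\lambda_t(E)\ge3/4$.

The function $\rho=\prod_k(\sqrt{q_kq_k'}/\alpha_k)$ is a probability density on $\R^d$. It dominates the minimum of the densities of $\lambda_t$ and $\lambda'$. Therefore
\[
\tfrac12\dH(\lambda_t,\lambda')^2=\int\Bigl(1-\prod_k\alpha_k\Bigr)\rho\ \ge\ (1-e^{-c\kappa})\bigl(\tfrac34-\dH(\lambda_t,\lambda')\bigr).
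\]
Since $\kappa\le3$, this proves \eqref{eq:two}.

If the $s_k$ depend only on $y$, the laws $\tilde\lambda_y$ are translates of one another. Then $|\tilde\lambda_y(e^{\mathrm ia\cdot x})|$ is constant in $y$. On the other hand, $|\lambda_t(e^{\mathrm ia\cdot x})|=e^{-1/2}(1-\sin^2(1)/\cosh^2t)^{1/2}$, as in \eqref{eq:char}. This is a fixed nonconstant function of $t$, which gives the second assertion.
\end{proof}

\section{Strongly Nonlinear Models in Random Bases}

\subsection{Statement}
Let $\mathcal M_n(M)$ be the class of models \eqref{eq:model} in which $m\le n$, $\mu^0=\gamma$, the maps $\Psi$ and $h$ are $M$-Lipschitz, and $|\Psi|\le M\sqrt n$. At each analysis step, draw an independent Haar-distributed orthonormal basis of $\R^n$ and perform the ideal EnSMF update in that basis. In this section $\tilde\mu^j$ denotes the resulting law, and constants may depend on $M$ and $j$.

\begin{theorem}\label{thm:haar}
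For all $M\ge1$ and $j\ge1$,
\[
\lim_{n\to\infty}\ \sup_{\mathcal M_n(M)}\ \frac1n\,\E\,\KL(\mu^j\,\|\,\tilde\mu^j)=0 .
\]
\end{theorem}

Equivalently, the logarithmic score per coordinate approaches that of the Bayesian filter. To see the role of the basis, take $\Psi=0$ and $h(x)=(|x_1|,\dots,|x_n|)$. The posterior is a product of symmetric laws, so the Kalman gain and all regression functions in the standard basis vanish. The mean-field EnKF and the unrotated ideal EnSMF then ignore the data, and their error is $nI(X^1_1;Y^1_1)$. After a random rotation, the EnSMF recovers all but $o(n)$ of this information.

\subsection{Conditional Laws in a Random Basis}
Fix a model in $\mathcal M_n(M)$, and write $(X,W)=(X^j,Y^{1:j})$. Let $U=(u_1,\dots,u_n)$ be an independent Haar basis, and set
\[
X_k=u_k\cdot X,\qquad\cG_k=\sigma(W,u_{\le k},X_{\le k}).
\]
Given $\cG_{k-1}$, the vectors $u_k,\dots,u_n$ form a Haar basis of the remaining subspace and are independent of $X$. Let $q_k$ be the conditional law of $X_k$ given $\cG_{k-1}$ and $u_k$, and put $v_k=\E[\Var(q_k)\mid U]$. The following proposition says that most $q_k$ are nearly Gaussian, with a variance that hardly depends on the data.

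\begin{proposition}\label{prop:haar}
Uniformly over $\mathcal M_n(M)$,
\[
\sum_{k=1}^n\E\Bigl[\tfrac12\log(2\pi ev_k)-\HH(q_k)\Bigr]=o(n).
\]
\end{proposition}

For a density $\rho$ on $\R^2$, let $\rho^{(1)},\rho^{(2)}$ be its marginals and $I(\rho)$ the mutual information between its coordinates. Let $\bar I(\rho)$ be the average of $I$ over all rotations of $\rho$, and put $\Xi(\rho)=\JJ(\rho)+\int|z|^4\rho$. The next lemma is proved in Appendix~\ref{app:kac}.

\begin{lemma}\label{lem:kac}
If $\Xi(\rho_l)$ is bounded and $\bar I(\rho_l)\to0$, then
\[
\tfrac12\log\bigl(2\pi e\Var(\rho_l^{(1)})\bigr)-\HH(\rho^{(1)}_l)\to0,\qquad\HH(\rho_l^{(1)})-\HH(\rho_l^{(2)})\to0 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:haar}]
For $k<n$, let $\rho_k$ be the conditional law of $(X_k,X_{k+1})$ given $\cG_{k-1}$, $u_k$ and $u_{k+1}$. Thus $\rho_k^{(1)}=q_k$. For $0\le k\le n$, let $Z_k$ be minus the logarithm of the density of $(X_{\le k},W)$ given $U$, evaluated at $(X_{\le k},W)$.

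\emph{Step I: regularity.} The pair $(X,W)$ is a $C$-Lipschitz function of a standard Gaussian vector. Its law therefore satisfies a Poincar\'e inequality with constant $C$. Given $X^0$, the density of $(X^{1:j},Y^{1:j})$ is a product of Gaussian factors, and its score has second moment at most $Cn$. Because $\Psi$ is bounded, we may differentiate under the integral. Each marginal thus has a positive Lipschitz density, whose score is a conditional expectation of the corresponding components of this score. It follows that
\begin{equation}\label{eq:reg}
\Var(Z_k\mid U)\le Cn,\qquad\E\,\Xi(\rho_k)\le C,\qquad\E\,\Xi(q_k)\le C,
\end{equation}
with $\Xi$ defined in the same way on $\R$. For the last two bounds we also used $\E|X|^4\le Cn^2$ and the fact that each $u_k$ is uniform on the sphere.

By \eqref{eq:stam} and \eqref{eq:reg}, the variables $\HH(q_k)$, $\Var(q_k)$ and $\log\Var(q_k)$ are bounded in $L^2$. Also,
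\begin{equation}\label{eq:inv}
\E[1/v_k]\le\E[1/\Var(q_k)]\le C .
\end{equation}
In particular, each summand in the proposition lies in $[0,C]$.

\emph{Step II: consecutive coordinates are nearly independent.} Put $H_k=\E[\HH(q_k)\mid\cG_{k-1}]$. The vectors $u_k$ and $u_{k+1}$ are conditionally exchangeable, so
\begin{equation}\label{eq:super}
H_k-\E[H_{k+1}\mid\cG_{k-1}]=\E[I(\rho_k)\mid\cG_{k-1}]\ge0 .
\end{equation}
Rotating the pair $(u_k,u_{k+1})$ in its plane preserves its conditional law. Hence
\begin{equation}\label{eq:indep}
\sum_{k<n}\E\,\bar I(\rho_k)=\sum_{k<n}\E\,I(\rho_k)=\E H_1-\E H_n\le C .
\end{equation}

\emph{Step III: the entropies concentrate.} Let $b=\lceil n^{3/4}\rceil$ and $k\le n-b+1$. By the chain rule for densities,
\[
\frac1b\sum_{i=k}^{k+b-1}\E[H_i\mid\cG_{k-1}]=\frac1b\,\E[Z_{k+b-1}-Z_{k-1}\mid\cG_{k-1}].
\]
By \eqref{eq:super}, the left side is within $\E H_k-\E H_{k+b-1}$ of $H_k$ in $L^1$. On the right, replace $Z_{k+b-1}-Z_{k-1}$ by its conditional expectation given $U$. By \eqref{eq:reg}, this costs at most $C\sqrt n/b$ in $L^1$. The resulting expression is a function $c_k$ of $u_{<k}$ alone.

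Set $c_k=0$ for the remaining indices. Summing over $k$, we find
\begin{equation}\label{eq:conc}
\sum_{k=1}^n\E|H_k-c_k|\le Cn^{3/2}/b+Cb\le Cn^{3/4}.
\end{equation}

\emph{Step IV: conclusion.} Suppose that the proposition fails along a sequence of models with $n\to\infty$. A positive fraction of the summands then exceed some fixed $\delta>0$. By \eqref{eq:indep} and \eqref{eq:conc}, we can choose among them an index $k=k(n)\le n-2$ for which
\[
\E\,\bar I(\rho_k)\to0\qquad\text{and}\qquad\E|H_k-c_k|\to0 .
\]
Since $\Xi(\rho_k)$ is tight, the two differences in Lemma~\ref{lem:kac} tend to zero in probability. They are bounded in $L^2$, so they also tend to zero in $L^1$.

Given $\cG_{k-1}$, let $F(u)$ be the entropy of the conditional law of $u\cdot X$. Draw independent uniform unit vectors $u,u'$ in the remaining subspace, which has dimension at least three. Then draw a uniform unit vector $u''$ in that subspace orthogonal to both. Each of the pairs $(u,u'')$ and $(u',u'')$ is distributed as $(u_k,u_{k+1})$. Therefore
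\[
\E|\HH(q_k)-H_k|\le\E|F(u)-F(u')|\le2\,\E\bigl|\HH(\rho^{(1)}_k)-\HH(\rho^{(2)}_k)\bigr|\to0 .
\]

Write $V=\Var(q_k)$. We have shown that $\frac12\log(2\pi eV)-c_k\to0$ in probability, where $c_k$ depends only on $U$. Let $V'$ be a conditionally independent copy of $V$ given $U$. Then $V/V'\to1$ in probability. As $V$ is bounded in $L^2$, this gives $\E|V-v_k|\le\E|V-V'|\to0$. Using $\log(1+t)\le\sqrt t$ and \eqref{eq:inv}, we obtain
\[
0\le\E\log(v_k/V)\le\bigl(\E|v_k-V|\ \E[1/V]\bigr)^{1/2}\to0 .
\]
Together with $\E[\frac12\log(2\pi eV)-\HH(q_k)]\to0$, this shows that the $k$th summand tends to zero, a contradiction.
\end{proof}

\subsection{Proof of the Random Basis Result}
The regressions are fitted to the filter's own forecast, which need not satisfy a dimension-free Poincar\'e inequality. We therefore arrange the recursion so that Proposition~\ref{prop:haar} is needed only for the true model.

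\begin{proof}[Proof of Theorem~\ref{thm:haar}]
By translating the observations, we may assume $h(0)=0$. Put $\cE_j=\E\,\KL(\mu^j\|\tilde\mu^j)$, so that $\cE_0=0$. Condition for the moment on $Y^{1:j-1}$ and on the bases, and let $U$ be the basis at time $j$. Write $\nu=QP\mu^{j-1}$ and $\tilde\nu=QP\tilde\mu^{j-1}$, and let $S$ be the ideal shear of $\tilde\nu$ in the basis $U$.

Since $\tilde\mu^j=S(\cdot,Y^j)^{-1}_\sharp S_\sharp\tilde\nu$, the chain rule and data processing give
\[
\int\KL(B_y\nu\,\|\,\tilde B^S_y\tilde\nu)\dd\nu_Y(y)=I_\nu(S)+\KL(S_\sharp\nu\|S_\sharp\tilde\nu)\le I_\nu(S)+\KL(\mu^{j-1}\|\tilde\mu^{j-1}).
\]
Under the true law we have $\E[S_k^2\mid U]=v_k+r_k$, where
\[
r_k=\E\bigl[(\mm_k^{\tilde\nu}-\mm_k^\nu)^2\mid U\bigr].
\]
Bound $I_\nu(S)$ as in Lemma~\ref{lem:bias}, now with the reference law $\bigotimes_k\cN(0,v_k+r_k)$. Since shears preserve volume,
\[
\E I_\nu(S)\le\sum_k\E\Bigl[\tfrac12\log\bigl(2\pi e(v_k+r_k)\bigr)-\HH(q_k)\Bigr].
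\]
Proposition~\ref{prop:haar}, the inequality $\log(1+t)\le\sqrt t$ and \eqref{eq:inv} now yield
\begin{equation}\label{eq:rec}
\cE_j\le\cE_{j-1}+o(n)+C\sum_k(\E r_k)^{1/2}.
\end{equation}

Let $\tilde q_k$ be the $k$th conditional law of $\tilde\nu$, evaluated at the true $(X_{<k},Y^j)$. Put $e_k=\E\,\dH(q_k,\tilde q_k)^2$ and $d_k=n-k+1$. The chain rule gives $\sum_ke_k\le\cE_{j-1}$. We claim that
\begin{equation}\label{eq:fourth}
\E\int t^4\dd\tilde q_k(t)\le C(n/d_k)^2 .
\end{equation}

To see this, let $\perp$ denote projection onto the orthogonal complement of $u_{<k}$. Under $\tilde\nu$, given $X_{<k}=x_{<k}$, we have $X^\perp=A^\perp+\xi^\perp$ with $|A^\perp|\le M\sqrt n$ and $\xi^\perp$ standard Gaussian. By Jensen's inequality, conditioning further on $Y=y$ multiplies this law by a density bounded by $e^\beta$, where
\[
\beta=\tfrac12\E_{\tilde\nu}\bigl[|y-h(X)|^2\mid X_{<k}=x_{<k}\bigr]\le C(n+|x_{<k}|^2+|y|^2).
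\]
The conditional probability that $|\xi^\perp|^2>t$ is then at most $e^\beta2^{n/2}e^{-t/4}$. Hence the conditional fourth moment of $|X^\perp|$ is at most $C(n+\beta)^2$, and its mean under the true law is at most $Cn^2$. Averaging over $u_k$ contributes a factor of at most $3/d_k^2$, which proves \eqref{eq:fourth}.

By \eqref{eq:hell}, \eqref{eq:reg}, \eqref{eq:fourth} and Cauchy--Schwarz, $\E r_k\le C(n/d_k)\sqrt{e_k}$. H\"older's inequality gives
\[
\sum_k(\E r_k)^{1/2}\le C\Bigl(\sum_k(n/d_k)^{2/3}\Bigr)^{3/4}\Bigl(\sum_ke_k\Bigr)^{1/4}\le Cn^{3/4}\cE_{j-1}^{1/4}.
\]
By \eqref{eq:rec}, $\cE_{j-1}=o(n)$ implies $\cE_j=o(n)$, uniformly over $\mathcal M_n(M)$. The theorem follows by induction.
\end{proof}

\section{Applications to Filtering Problems}\label{sec:app}

To turn Theorem~\ref{thm:main} into a consistency result, we need features with small $\cA$. The following construction is proved in Appendix~\ref{app:features}. It uses the model only through $h(0)$ and a subspace.

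\begin{proposition}\label{prop:features}
Suppose Assumption~\ref{ass}(1) holds with $R,L,m\le M$. Suppose also that
\[
|\Psi_k|,\ |\partial_kh|,\ \|D\partial_kh\|\le\beta_k\quad\text{everywhere},\qquad\sum_k\beta_k^2\le M^2 .
\]
Let $0<\varepsilon\le1/2$, and let $\Pi$ be an orthogonal projection of rank $r\ge1$ with $h=h\circ\Pi$ and $|\Psi-\Pi\Psi|\le\varepsilon^2$. Put $d=r+m$. Then there are smooth features with $|f_k|\le1$ and a level $\upsilon\in(0,1]$ such that $\cA\le C(M)\varepsilon^2$. The number $p$, the Lipschitz constants of the features, and $1/\upsilon$ are all at most $(d/\varepsilon)^{Cd}$.
\end{proposition}

Taking $\Pi$ to be the identity shows that $\cA$ can be made arbitrarily small for every model satisfying Assumption~\ref{ass}(1).

\subsection{Consistency under Mesh Refinement}
Let the state be a field $u$ on the grid $\{k/n:1\le k\le n\}$, with $u(0)=0$ and linear interpolation between grid points. Consider
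\[
u^j(k/n)=F(u^{j-1})(k/n)+W^j(k/n),\qquad Y^j=g\bigl(u^j(t_1),\dots,u^j(t_q)\bigr)+\eta^j,
\]
where the $W^j$ are independent Brownian motions and $t_1,\dots,t_q\in[0,1]$. Assume that $g$ is $C^2$ with bounded first and second derivatives. Assume that $F:C[0,1]\to C^2[0,1]$ satisfies $F(u)(0)=0$ and, for some $M$,
\[
\|F(u)'\|_\infty+\|F(u)''\|_\infty\le M,\qquad\|F(u)'-F(\tilde u)'\|_\infty\le M\|u-\tilde u\|_\infty .
\]
Neither $F$ nor $g$ needs to be close to linear. We run the EnSMF from left to right in the whitened coordinates $x_k=\sqrt n\,(u(k/n)-u((k-1)/n))$.

\begin{corollary}\label{cor:mesh}
For every $\varepsilon\in(0,1/2]$ there is $C_\varepsilon$, independent of $n$, with the following property. For each $n\ge2$ one can choose $\upsilon$ and at most $C_\varepsilon$ features per coordinate so that, for all $N\ge C_\varepsilon n\log^3n$,
\[
\sup_{j\ge1}\E\bigl|\hat\mu^j(\varphi)-\mu^j(\varphi)\bigr|\le C\bigl(n^{-1/2}+\varepsilon\bigr).
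\]
Here $\varphi$ is any functional of the field that is bounded by $1$ and is $1$-Lipschitz in the supremum norm. The constant $C$ depends only on $M$ and $g$.
\end{corollary}

\begin{proof}
In the coordinates $x$, the model has the form \eqref{eq:model}. We have $u(t)=e_t\cdot x$ for a vector $e_t$ with entries in $[0,n^{-1/2}]$. In particular $\|u\|_\infty\le|x|$, so $\varphi$ is $1$-Lipschitz in $x$. Assumption~\ref{ass}(1) holds with constants independent of $n$. Moreover, we may take $\beta_k=C/\sqrt n$, and $|\partial_k^2h|\le C/n$. Thus $\kappa\le C/n$.

Split $\{1,\dots,n\}$ into at most $M/\varepsilon^2+1$ intervals of diameter at most $n\varepsilon^2/M$. Let $\Pi$ project onto the span of their indicator vectors and $e_{t_1},\dots,e_{t_q}$. Then $h=h\circ\Pi$. Since $|\Psi_k-\Psi_l|\le M|k-l|n^{-3/2}$, we also have $|\Psi-\Pi\Psi|\le\varepsilon^2$.

The rank of $\Pi$ is bounded independently of $n$. Proposition~\ref{prop:features} therefore gives $\cA\le C\varepsilon^2$, with $p$ and $K$ bounded independently of $n$. Now apply \eqref{eq:finite}.
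\end{proof}

\subsection{Consistency in Fixed Dimension by Padding}
Let $(\Psi_0,h_0)$ be a model on $\R^r$ that satisfies Assumption~\ref{ass}(1), and let $\kappa_0$ be its influence \eqref{eq:kappa}. By Theorem~\ref{thm:lower}, the EnSMF may be biased on this model for every choice of features.

For an integer $D\ge1$, let $n=rD$ and define the isometry
\[
E:\R^r\to\R^n,\qquad Ez=D^{-1/2}(z,\dots,z).
\]
The \emph{padded model} is given by
\[
\Psi(x)=E\Psi_0(E^\top x),\qquad h(x)=h_0(E^\top x),
\]
with standard Gaussian noise in $\R^n$ and the initial law pushed forward by $E$. Then $(E^\top X^j,Y^j)$ follows the original model, and the other $n-r$ directions contain only fresh noise. Each particle still needs one evaluation of $\Psi_0$ and $h_0$ per step.

\begin{corollary}\label{cor:pad}
There is $\alpha>0$, depending only on $r+m$, with the following property. For every $N\ge2$ one can choose $D$, the features and $\upsilon$ so that the EnSMF for the padded model satisfies
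\[
\sup_{j\ge1}\E\Bigl|\frac1N\sum_{\ell=1}^N\varphi(E^\top x^{a,j}_\ell)-\E\bigl[\varphi(E^\top X^j)\mid Y^{1:j}\bigr]\Bigr|\le CN^{-\alpha}
\]
for all $1$-Lipschitz $\varphi:\R^r\to[-1,1]$. The constant $C$ depends only on the original model.
\end{corollary}

\begin{proof}
Padding preserves $R$ and $L$, and direct substitution gives $\kappa=\kappa_0/D$. Proposition~\ref{prop:features} applies with $\beta_k=C/\sqrt D$ and $\Pi=EE^\top$. Take $D=\lceil\varepsilon^{-2}\rceil$. Then \eqref{eq:finite} bounds the error by
\[
C\varepsilon+C\varepsilon^{-b}\sqrt{(\log N)^3/N},
\]
where $b$ depends only on $r+m$. Choose $\varepsilon=\frac12N^{-\alpha}$ with $\alpha=1/(3(b+1))$.
\end{proof}

\appendix
\section{Auxiliary Results}

\subsection{Auxiliary Results for the Particle System}\label{app:three}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
(i) Fix $k$ and put
\[
\Sigma=\Cov_\nu(f_k)+\upsilon I_p,\qquad\hat\Sigma=[\Cov_{\hat\nu}(f_k)]_\upsilon .
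\]
Let $b$ and $\hat b$ be the covariances of $f_k$ with $X_k$ under $\nu$ and $\hat\nu$. The expression in braces in \eqref{eq:A}, which we call $\mathcal J_k(\theta_k)$, is minimized at $\theta^\circ=\Sigma^{-1}b$. It satisfies
\[
\mathcal J_k(\hat\theta_k)=\mathcal J_k(\theta^\circ)+(\hat\theta_k-\theta^\circ)^\top\Sigma(\hat\theta_k-\theta^\circ).
\]
Since $0\preceq\hat\Sigma-\Cov_{\hat\nu}(f_k)\preceq\upsilon I_p$ and $\Delta\le\upsilon$, we have $\|\Sigma-\hat\Sigma\|\le2\upsilon$. As $\hat\Sigma\succeq\upsilon I_p$, it follows that $\Sigma\preceq3\hat\Sigma$. Now
\[
\hat\theta_k-\theta^\circ=\hat\Sigma^{-1}\bigl(\hat b-b+(\Sigma-\hat\Sigma)\theta^\circ\bigr),
\]
and therefore
\[
\mathcal J_k(\hat\theta_k)\le\mathcal J_k(\theta^\circ)+\frac3\upsilon\bigl(|\hat b-b|+2\upsilon|\theta^\circ|\bigr)^2\le25\mathcal J_k(\theta^\circ)+\frac6\upsilon|\hat b-b|^2 .
\]
Summing over $k$ gives the variance bound. It also gives $|\hat\theta|^2\le25\cA/\upsilon+6\le36K^4$, because $\cA\le K^3$ by Proposition~\ref{prop:influence}.

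(ii) Let $z$ be the difference of the outputs of \eqref{eq:sweep} for the inputs $(\theta,x,y)$ and $(\theta',x',y')$. Then $|z_k|\le e_k+L|\theta_k||z_{<k}|$, where
\[
e_k=|x_k-x_k'|+2|\theta_k-\theta_k'|+L|\theta_k|\,|(x,y)-(x',y')| .
\]
Hence $|z_{\le k}|^2\le(1+2L^2|\theta_k|^2)|z_{<k}|^2+2e_k^2$. Iterating gives $|z|^2\le2e^{2L^2|\theta|^2}\sum_ke_k^2$. The claim follows from $L^2|\theta|^2\le36K^6$.

(iii) For fixed $y$, the sum $G(y)=\sum_k(v_k\cdot f_k(X_{<k},y))\xi_k$ is a Gaussian martingale transform whose squared coefficients sum to at most one. Thus $\P(|G(y)|>t)\le2e^{-t^2/2}$.

The observation $Y$ depends on all of $\xi$, but its conditional density given $\xi$ is at most one. By Gaussian concentration, $Y$ leaves the cube of half-side $Kt$ centered at $\E Y$ with probability at most $2me^{-t^2/2}$. Integrating over this cube gives
\[
\P(|G(Y)|>t)\le\bigl(2m+2(2Kt)^m\bigr)e^{-t^2/2}.
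\]
Since $m\le K$, the right side is at most $e^{-t^2/4}$ for $t\ge CK$.
\end{proof}

\subsection{Auxiliary Result for Random Bases}\label{app:kac}
We use the Kac--Bernstein theorem \cite[Chapter~5]{Bryc}: if $Z_1,Z_2$ are independent and $Z_1+Z_2$, $Z_1-Z_2$ are also independent, then $Z_1$ and $Z_2$ are Gaussian with equal variances.

\begin{proof}[Proof of Lemma~\ref{lem:kac}]
It suffices to show that every subsequence has a further subsequence along which the conclusion holds. The functions $\sqrt{\rho_l}$ are bounded in $H^1(\R^2)$, and the laws $\rho_l$ are tight. By Rellich's theorem, a subsequence converges in $L^1$ to a probability density $\rho$. The marginals in every direction then converge in $L^1$ too.

Marginalization does not increase Fisher information. By the Sobolev inequalities, all these densities are therefore bounded in $L^2$, and so they converge in $L^{3/2}$. The fourth moment bound gives convergence in $L^1$ with weight $1+|z|^2$. Hence the variances converge and, by H\"older's inequality, the densities converge in $L^{4/5}$. Since $|t\log t|\le C(t^{3/2}+t^{4/5})$, all the entropies converge as well.

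Fatou's lemma gives $\bar I(\rho)=0$. The coordinates of $\rho$ are thus independent after almost every rotation, and in particular after two rotations that differ by $\pi/4$. By the Kac--Bernstein theorem, $\rho$ is Gaussian with covariance a multiple of the identity. Both differences in the lemma vanish for such a law.
\end{proof}

\subsection{Auxiliary Result for the Applications}\label{app:features}

\begin{proof}[Proof of Proposition~\ref{prop:features}]
We may assume $h(0)=0$. Constants in the error estimates may depend on $M$. Fix $\nu\in\cF$ and regard it as the law of $(A,X,Y)$ in \eqref{eq:AXY}. Let $\nu'$ be the law obtained by setting $X=\Pi A+\xi$ instead. Then $\KL(\nu\|\nu')\le\varepsilon^4/2$ and $\chi^2(\nu\|\nu')\le1$.

\emph{Reduction to $d$ variables.} The function $V_k(a,x,y)=a_k+\partial_kh(x)\cdot(y-h(x))$ has $L^8$ norm at most $C\beta_k$ under both laws. Put $\mm_k'=\E_{\nu'}[V_k\mid X_{<k},Y]$. Let $\delta$ be the Hellinger distance between the two conditional laws given $(X_{<k},Y)$. By the chain rule, $\E_\nu\delta^4\le2\E_\nu\delta^2\le\varepsilon^4$.

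Both conditional second moments of $V_k$ have $L^2(\nu)$ norm at most $C\beta_k^2$. For the one under $\nu'$, this uses the $\chi^2$ bound. Proposition~\ref{prop:influence}, \eqref{eq:hell} and Cauchy--Schwarz give
\begin{equation}\label{eq:reduce}
\E_\nu(\mm_k^\nu-\mm_k')^2\le C\varepsilon^2\beta_k^2 .
\end{equation}

Let $\Pi_k$ project onto the first $k-1$ coordinates. Set $z=\Pi\Pi_kx$ and $\zeta=\Pi(I_n-\Pi_k)(\Pi A+\xi)$. By Bayes' formula,
\[
\mm_k'=G(z,y)\coloneqq\frac{\E[V_k(A,z+\zeta,y)\,e^{\phi}]}{\E[e^{\phi}]},\qquad
\phi=A\cdot z-\tfrac12|\Pi_k\Pi A|^2-\tfrac12s^2,
\]
where $s=|y-h(z+\zeta)|$ and the expectations are over $A$ and $\xi$.

Put $b=d+|z|^2+|y|^2$. If the factor $e^{-s^2/2}$ is omitted from the weight $e^\phi$, the weighted mean of $s^2$ is at most $Cb$. Restoring this factor, which decreases in $s$, can only lower that mean. With gradients taken in $(z,y)$, we have
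\[
|V_k|+|\nabla V_k|\le C\beta_k(1+s),\qquad|\nabla\phi|\le C(1+s).
\]
Consequently $|G|+|\nabla G|\le C\beta_kb$. Also $\E_\nu b^3\le Cd^3$.

\emph{Interpolation.} Identify the range of $(z,y)$ with a subset of $\R^d$, and put $t=\varepsilon/d^2$. Take a smooth nonnegative tensor-product partition of unity $(\chi_i)$ on the grid $t\mathbb Z^d$, with $\chi_i$ supported in the cube of half-side $t$ about its node $g_i$. Keep the functions whose supports meet the ball of radius $1/t$, and let $f_k=(\chi_i(z,y))_i$. Then $|f_k|\le1$ and $p\le(3/t^2)^d$. The Lipschitz constant of $f_k$ is at most an absolute constant times $d/t$.

Choose $\theta_k=(G(g_i))_i$. Inside the ball, $|G-\theta_k\cdot f_k|\le C\beta_kbt\sqrt d$. Outside it, the error is at most $C\beta_kb$, and there $t\sqrt b\ge1$. In both cases the error is at most $C\beta_ktb^{3/2}$. Hence
\[
\E_\nu(\mm'_k-\theta_k\cdot f_k)^2\le C\beta_k^2t^2d^3\le C\varepsilon^2\beta_k^2,\qquad|\theta_k|^2\le Cp\beta_k^2t^{-4}.
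\]
Take $\upsilon=\varepsilon^2t^4/p$, combine these bounds with \eqref{eq:reduce}, and sum over $k$.
\end{proof}

\end{document}
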